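# The Price of Privacy Amplification for Mean Estimation: A Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who privatize their own data can also protect one another. If only the sum of their reports is revealed, then the noise of all $h$ users outside the adversary's coalition counts toward each user's guarantee. Avent, Dubey and Korolova showed that Gaussian noise amplifies differential privacy (DP) in this way, from $(\epsilon,\delta)$ to $(\epsilon/\sqrt h,\delta)$, and that Laplace noise does not amplify pure DP at all. We determine what such amplification costs. Among all interactive protocols that estimate the mean of $n$ values in $[0,1]$ and are $(\epsilon/\sqrt h,\delta)$-DP for every $h$ at once, the least mean squared error is
$$(2+o(1))\,\frac{\ln\ln\min\{n,1/\delta\}}{n\epsilon^2}.$$
This includes $\delta=0$. Thus pure DP can be amplified, the Gaussian mechanism's overhead can be reduced exponentially, and no amount of interaction removes what remains. More generally, we characterize the optimal error for every profile $h\mapsto\epsilon(h)$ of pure guarantees in the high-privacy regime. A one-report estimator with independent noise attains it.

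## 1 Introduction

In the local model (LM) of differential privacy, users randomize their data because they do not trust the curator. In the trusted-curator model (TCM) they hand it over, and in the hybrid model [2] each user chooses between the two. An LM guarantee holds even if every other participant is an adversary. Usually many participants are not, but nobody knows how many.

Avent, Dubey and Korolova [1] proposed a guarantee that reflects this uncertainty. A user keeps the local guarantee in the worst case, and gets a stronger one that improves with the number $h$ of LM users outside the adversary's coalition. They obtained such a guarantee for Gaussian noise, whose variance carries a factor $2\ln(1.25/\delta)$. For Laplace noise, which has no such factor, they proved that the pure DP parameter does not improve at all. They also asked how interaction affects amplification.

These results concern two particular noise distributions. They leave open which guarantees can be offered together at a given accuracy, whether pure DP is among them, and whether interaction can do better than adding independent noise. We answer these questions for mean estimation.

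**Contributions:**

- We formalize amplification as a *privacy profile*, which gives a budget $\epsilon(h)$ for each number $h$ of non-colluding users (Section 2).
- We define a family of estimators that amplify pure DP at all scales. Each user adds Gaussian noise and, with small probability, much larger Laplace noise (Section 3).
- We prove that in any interactive protocol, privacy at $L$ well-separated scales lowers the available Fisher information by a factor of about $2\ln L$ (Section 4). This is the main technical result.
- We determine the optimal error for every pure profile with budgets at most $1$, up to universal constants. When many scales matter, we also obtain the leading constant (Section 5).
- For the profile $\epsilon/\sqrt h$ of [1], we show that the optimal replacement for the factor $2\ln(1.25/\delta)$ is $2\ln\ln\min\{n,1/\delta\}$. We also prove a law of the iterated logarithm for the privacy of sums of independent noise (Section 6).
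- We extend the characterization to the hybrid model, where opt-in users inherit the pure amplified guarantee (Section 7).

## 2 Preliminaries

This section fixes the privacy notion and the class of protocols, and then discusses earlier work.

### 2.1 Differential Privacy Background

A random variable whose law depends on a dataset is $(\epsilon,\delta)$-DP in user $i$ [11, 12] if changing that user's value takes the probability of any event from $q$ to at most $e^\epsilon q+\delta$. The case $\delta=0$ is *pure* DP, written $\epsilon$-DP. DP is preserved by post-processing. Pure $\epsilon$-DP in each of $k$ users gives $k\epsilon$-DP when all $k$ values change together.

Consider a sum of values in $[0,1]$. Adding noise with density $f$ is $\epsilon$-DP if $\ln f$ is $\epsilon$-Lipschitz. We write $\mathrm{Lap}(b)$ for the Laplace distribution with scale $b$ and variance $2b^2$.

### 2.2 Problem Setting

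There are $n$ LM users with data $x_i\in[0,1]$, and a curator. Every party has independent private coins, and every pair of parties has a private channel.

A *protocol* runs for an arbitrary finite number $T$ of steps. At each step, a prescribed sender sends a message to a prescribed recipient. The message is any measurable function of the sender's input, coins and received messages, and may be real-valued. Broadcasts and adaptive speaking orders can be simulated with repeated and empty messages. At the end, the curator outputs an estimate $\tilde\mu$. Parties follow the protocol, and adversaries are computationally unbounded.

For a set $H$ of users, $\mathrm{View}_H$ is everything seen by the parties *outside* $H$, including the curator. It consists of their inputs, their coins, and the messages they send or receive.

**Definition 2.1.** A *profile* is a function $\epsilon(\cdot):\{1,\dots,n\}\to(0,1]\cup\{\infty\}$ that is not identically $\infty$. A protocol is *$(\epsilon(\cdot),\delta)$-private* if, for every $h$ and every $H$ with $|H|\ge h$, $\mathrm{View}_H$ is $(\epsilon(h),\delta)$-DP in each user of $H$.

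The case $h=1$ is the LM guarantee, and $\epsilon(h)=\infty$ means that nothing is demanded at $h$.

In [1], the amplified guarantee is stated against adversaries who see the curator's output but not the individual reports. We let the curator join the coalition. If LM users could rely on the curator, it could simply add central noise calibrated to the smallest budget. Definition 2.1 isolates the protection that comes from the other users. Lemma 3.1 shows that a guarantee derived from the LM users' summed noise, as in [1], carries over to this setting.

**Measuring Utility.** As in [1], we compare with the empirical mean $\hat\mu=\frac1n\sum_i x_i$. We take the worst case over the data.

**Definition 2.2.** The MSE of a protocol is $\mathcal E=\sup_{x\in[0,1]^n}\mathbb E[(\tilde\mu-\hat\mu)^2]$. Its infimum over all $(\epsilon(\cdot),\delta)$-private protocols is $\mathcal E^*$.

Table 1 defines the quantities that govern $\mathcal E^*$. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

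| Symbol | Definition |
|---|---|
| $\sigma(h)$ | $1/(\epsilon(h)\sqrt{nh})$, the error scale of the guarantee at $h$ alone |
| $\sigma_j$ | $\max\{\sigma(h):2^j\le h<2^{j+1},\ h\le n\}$, for $0\le j\le\log_2 n$ |
| $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ | the numbers $\sigma_j$ in decreasing order |
| $\Lambda$ | $\max_r\ \sigma_{(r)}\sqrt{1+2\ln r}$ |

*Table 1: Quantities determined by a profile.*

### 2.3 Related Work

**Comparison to Avent, Dubey and Korolova [1].** The question studied here comes from Section 8 of [1]. That work computes the amplification of two fixed mechanisms, whereas we optimize over all protocols. Its negative result for Laplace noise arises in the far tail, where a sum of Laplace variables decays at the same exponential rate as one of them. Our estimator is designed to remove this obstruction.

**Distributed Noise and Collusion.** Distributed noise generation goes back to Dwork et al. [11]. For one known collusion threshold, infinitely divisible noise gives error of optimal order [16, 20]. Shi et al. [21] let each user add noise only with small probability, an idea that we use at every scale. Lower bounds against coalitions were proved by Beimel, Nissim and Omri [5] and by Chan, Shi and Song [9], and were extended to trust graphs in [14]. Gaussian mechanisms have been optimized for personalized budgets [17], and for dropouts and collusion with gradual degradation beyond a threshold [23].

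These lower bounds use one guarantee at a time. We know of no earlier result showing that guarantees for many coalition sizes cost more than a constant times the most expensive one.

**Other Works on Amplification and Hybrid Trust.** Shuffling [10, 13] and aggregation [19] amplify general local randomizers, with an approximate DP conclusion. Beimel et al. [4] study how interaction affects utility in the hybrid model.

**Techniques.** Conditional independence given a transcript is a standard tool for DP lower bounds [9, 18]. Fisher information was used for interactive protocols by Barnes, Han and Özgür [3]. We combine these with a telescoping argument over nested coalitions and with Lindeberg's replacement method. The constant $2$ has the same origin as in the martingale law of the iterated logarithm [22], although we do not use that theorem.

## 3 DP Estimators

All our estimators have the following form. User $i$ draws an independent copy $Y_i$ of a mean-zero noise variable $Y$, and the values $x_i+Y_i$ are summed under the usual pairwise masks [6].

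**Lemma 3.1.** For every such $Y$ there is a protocol with $\mathcal E\le\operatorname{Var}(Y)/n$ in which, for every $H$ and fixed inputs outside $H$, $\mathrm{View}_H$ is a post-processing of $\sum_{i\in H}(x_i+Y_i)$. After a data-independent setup, each user sends one report.

*Proof.* See Appendix A.

### 3.1 Baseline Estimators

**Single-Threshold Estimator.** Let $Y$ be the difference of two independent Gamma variables with shape $1/h$ and scale $1/\epsilon(h)$. Any $h$ copies sum to $\mathrm{Lap}(1/\epsilon(h))$. This meets the guarantee at $h$ with MSE at most $2\sigma(h)^2$.

**Stacked Estimator.** Adding one such variable for each dyadic scale meets an entire profile with MSE at most $4\sum_j\sigma_j^2$. For the profile $\epsilon/\sqrt h$, this is of order $\ln n/(n\epsilon^2)$.

**Gaussian Estimator.** The Gaussian noise used in [1] meets the profile $\epsilon/\sqrt h$ with MSE at most $2\ln(1.25/\delta)/(n\epsilon^2)$. It requires $\delta>0$.

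For this profile, each guarantee alone costs order $1/(n\epsilon^2)$. The two baselines that provide all the guarantees pay a logarithmic overhead.

### 3.2 Multiscale Estimator Family

The log-density of a Gaussian is steep only where the density is small. A rare, wide perturbation can dominate there while adding little variance.

**Definition 3.2.** Let $V>0$, and let $p_0,p_1,\ldots\in[0,1]$ be summable. The *multiscale noise* is
$$Y=\sqrt V\,\zeta+\sum_{j\ge0}\beta_jZ_j,$$
where $\zeta\sim\mathcal N(0,1)$, $\beta_j\sim\mathrm{Bernoulli}(p_j2^{-j})$ and $Z_j\sim\mathrm{Lap}(\sqrt{2^jV})$ are all independent.

**Lemma 3.3.** The multiscale noise has variance $V(1+2\sum_jp_j)$. If $2^j\le h<2^{j+1}$ and $p_j>0$, then adding at least $h$ independent copies to a sum of values in $[0,1]$ is pure DP with parameter
$$\frac{A(p_j)}{\sqrt{hV}},\qquad\text{where } A(p)=\sqrt2+\sqrt{2\ln(5/p)}.$$

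*Proof.* See Appendix A.

The Gaussian term serves all scales. Scale $j$ adds only a $2p_j$ fraction to the variance, and its privacy parameter depends on $p_j$ only through a square root of a logarithm.

## 4 Information Limits of Interactive Protocols

We now bound what any protocol can learn. All our lower bounds use the following inputs.

**Definition 4.1.** In the *planted experiment*, we choose $N$ disjoint sets of users, called *cells*, and $k$ users in each cell. Each cell $B$ receives an independent bit $z_B\sim\mathrm{Bernoulli}(\theta)$, where $\theta\in[1/4,3/4]$. Its $k$ chosen users hold $z_B$. All other users hold $0$.

A *group* is a union of cells. For a group $G$, set
$$\xi_G=\sum_{B\subseteq G}\frac{z_B-\theta}{\theta(1-\theta)},\qquad M_G=\mathbb E[\xi_G\mid\mathrm{View}_G].$$
Let $\xi$ be the same sum over all cells. The Fisher information of the output is $I(\theta)=\mathbb E\big[\mathbb E[\xi\mid\tilde\mu]^2\big]$.

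We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $x_+=\max\{x,0\}$.

**Lemma 4.2.** Every protocol satisfies the following.

(a) If $G$ has $a$ cells and $\mathrm{View}_G$ is $(\epsilon',\delta')$-DP in each of their bits, then
$$\big\|\big(|M_G|-a(e^{\epsilon'}-1)\big)_+\big\|_4\le4a\,\delta'^{1/4}.$$

(b) For every partition $\Pi$ of the cells into groups, $I(\theta)\le\sum_{G\in\Pi}\mathbb EM_G^2$.

(c) If $I(\theta)\le\bar I$ for all $\theta\in[1/4,3/4]$, then
$$\frac{n\sqrt{\mathcal E}}{kN}+\frac1{2\sqrt N}\ge(\bar I+16\pi^2)^{-1/2}.$$

*Proof.* See Appendix B.

Suppose that privacy forces $|M_G|\le\kappa\sqrt a$ for groups of $a$ cells. For a single value of $a$, part (b) gives $I(\theta)\le N\kappa^2$. The next theorem shows that the same constraint is stronger when it holds for many values of $a$.

**Theorem 4.3.** Let $\Pi_0,\dots,\Pi_L$ be partitions of the $N$ cells, each refining the next. Suppose that every group in $\Pi_\ell$ has $a_\ell$ cells, and that $a_\ell/a_{\ell-1}\ge L^6$ for $1\le\ell\le L$. Suppose also that, for some $\kappa>0$, every $\ell$ and every $G\in\Pi_\ell$,
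$$\Big\|\Big(\frac{|M_G|}{\kappa\sqrt{a_\ell}}-1\Big)_+\Big\|_4\le L^{-1/2}.\tag{1}$$
Then
$$I(\theta)\le(1+o(1))\frac{N\kappa^2}{2\ln L},$$
where $o(1)$ depends only on $L$ and tends to $0$ as $L\to\infty$.

*Proof.* See Appendix C.

The idea is as follows. The scores $M_D$ of the many subgroups $D$ of a group $G$ add up to a nearly Gaussian martingale, but $M_G$ must be essentially bounded. A protocol has two ways to suppress the Gaussian tail. The group can hide information by processing it internally, or it can stop revealing information when its score approaches the bound.

The first option uses up a bounded supply of information. The second makes the amount of information uneven between groups, and the total unevenness over all levels is also bounded. At some level, both effects are therefore $O(1/L)$. The Gaussian tail must be about that small without help, which forces its normalized variance down to $1/(2\ln L)$.

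## 5 General-Profile Setting

Lemma 3.3 and Theorem 4.3 match for every profile.

**Theorem 5.1.** For every $n$, every profile, and $\delta=0$,
$$c\min\{1,\Lambda^2\}\le\mathcal E^*\le C\min\{1,\Lambda^2\}.$$
Moreover, along any sequence of profiles with $\Lambda\to0$ and $\Lambda/\sigma_{(1)}\to\infty$,
$$\mathcal E^*=(1+o(1))\,\Lambda^2.$$
The upper bounds are attained by a multiscale estimator, or by a constant output when $\Lambda>1$.

*Proof.* See Appendix D.

Up to constants, $\Lambda$ is the expected maximum of independent variables $|\mathcal N(0,\sigma_j^2)|$. Each scale therefore behaves as if it had its own independent error, and the protocol pays for the largest. In particular, $r\ge2$ equally demanding scales cost $\Theta(\ln r)$ times as much as one, as long as $\Lambda\le1$. Stacking would pay a factor of $r$.

Concentrated DP [7] behaves differently. Gaussian noise meets all the budgets $\rho(h)=\epsilon(h)^2/2$ with MSE at most $\sigma_{(1)}^2$, so there the number of scales does not matter.

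## 6 Square-Root Setting

We return to the profile of [1] and allow any $\delta\ge0$, reading $1/0$ as $\infty$.

**Theorem 6.1.** Fix $\epsilon\in(0,1]$, and let $\epsilon(h)=\epsilon/\sqrt h$ for $1\le h\le n$. As $\nu=\min\{n,1/\delta\}\to\infty$,
$$\mathcal E^*=(2+o(1))\,\frac{\ln\ln\nu}{n\epsilon^2}.$$

*Proof.* See Appendix E.

The iterated logarithm is therefore not special to pure DP. Taking $\delta$ inverse polynomial in $n$ gives the same optimal error as $\delta=0$, including the leading constant.

**Noise That Does Not Depend on $n$.** Let $\epsilon_Y(h)\in[0,\infty]$ be the best pure DP parameter obtained by adding $h$ independent copies of $Y$ to a sum of values in $[0,1]$. For Laplace noise, [1] shows that $\epsilon_Y(h)$ is constant. The next result gives the fastest possible decay.

**Corollary 6.2.** For every $s>0$,
$$\inf_Y\ \limsup_{h\to\infty}\ \epsilon_Y(h)\sqrt{\frac{s^2h}{2\ln\ln h}}=1,$$
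where the infimum is over all $Y$ with mean $0$ and variance $s^2$.

*Proof.* See Appendix E.

## 7 Hybrid Model Application

Suppose that $n_T$ further users opt in to the TCM, and that the curator publishes an estimate of the mean of all $n+n_T$ values. The LM users require a pure profile as before, with $H$ ranging over sets of LM users. Each TCM user requires $\epsilon_T$-DP against all other users together, who see the published estimate.

**Corollary 7.1.** If $\Lambda\le1$ and $1/n_T\le\epsilon_T\le1$, then the optimal MSE is
$$\Theta\!\left(\frac{n^2\Lambda^2+\epsilon_T^{-2}}{(n+n_T)^2}\right).$$
It is attained by a protocol with the following property. If a coalition excludes the curator and $h$ LM users, then every user outside it, in either group, has pure $\min\{\epsilon_T,\epsilon(h)\}$-DP.

*Proof.* Run the protocol of Lemma 3.1 with the noise of Theorem 5.1, using $n+n_T$ in place of $n$ in the modulus and the decoding. Before decoding, the curator adds the TCM users' sum and $\mathrm{Lap}(1/\epsilon_T)$. The variances add, which gives the upper bound. A coalition without the curator sees only its own data and coins, independent masks, and a function of the noisy total. That total contains both the curator's noise and the noise of $h$ LM users, so both guarantees hold.

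For the lower bound, first fix the TCM data to zero and let the curator simulate those users. Theorem 5.1 gives the first term. Next, fix the LM data and compare two datasets in which $\lfloor1/\epsilon_T\rfloor$ TCM values are all $0$ or all $1$. The two output laws are within a factor $e$ of each other, and the sums differ by at least $1/(2\epsilon_T)$. This gives the second term. ∎

This is the inter-group amplification proposed in [1], now with $\delta=0$ and error of optimal order.

## 8 Conclusions

We determined the accuracy that is compatible with a privacy guarantee for every number of non-colluding users. Independent multiscale noise is optimal among all interactive protocols, up to universal constants in general and with the exact leading constant when many scales matter. For square-root amplification, the overhead is $2\ln\ln\min\{n,1/\delta\}$.

The convergence in these statements is slow, and we have not optimized lower-order terms. A deployment should tune $V$ and the $p_j$ numerically and would need a finite-precision version of the noise. Vector-valued data and finite budgets larger than $1$ remain open.

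## A Estimator Proofs

**Proof of Lemma 3.1.** Work modulo $3n$. For each pair $i<i'$, user $i$ sends user $i'$ a uniform mask $U_{ii'}\in\mathbb R/3n\mathbb Z$. User $i$ then reports
$$x_i+Y_i+\sum_{i'>i}U_{ii'}-\sum_{i'<i}U_{i'i}\pmod{3n}.$$
The curator adds the reports, takes the representative in $[-n,2n)$, clips it to $[0,n]$, and divides by $n$.

If $|\sum_iY_i|<n$, the representative equals $\sum_i(x_i+Y_i)$, and clipping does not increase the error. Otherwise, the error in the sum is at most $n\le|\sum_iY_i|$. Hence $\mathcal E\le\operatorname{Var}(Y)/n$.

Fix $H$, and subtract from its reports the masks known outside $H$. The masks internal to $H$ enter through a surjective homomorphism onto the vectors with coordinate sum zero. The resulting vector is therefore uniform subject to having sum $\sum_{i\in H}(x_i+Y_i)$ modulo $3n$. The coalition's coins and masks are independent of this vector, so the view can be simulated from that sum. ∎

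**Proof of Lemma 3.3.** The term $\beta_jZ_j$ has variance $p_j2^{-j}\cdot2\cdot2^jV=2p_jV$, which gives the first claim.

For privacy, keep only the Gaussian terms of $h$ users and the $j$-th Laplace terms of $2^j$ users. Adding the remaining independent noise is post-processing. Divide the retained noise by $\sqrt{hV}$, and call its density $f$. The Gaussian part now has the standard density $\varphi$, with distribution function $\Phi$. Each Laplace variable has density $\frac\lambda2e^{-\lambda|x|}$, where $\lambda=\sqrt{h/2^j}\in[1,\sqrt2)$. It suffices to show that $|f'|/f\le A(p)$ for $p=p_j$.

Write $f=w_0\varphi+f_1$, where $w_0$ is the probability that no Laplace term is present. The function $f_1$ is a convolution of the Laplace density with a positive measure, so $|f_1'|\le\lambda f_1$. Since $|\varphi'(x)|=|x|\varphi(x)$,
$$\frac{|f'(x)|}{f(x)}\le\lambda+(|x|-\lambda)_+\min\Big\{1,\frac{\varphi(x)}{f_1(x)}\Big\}.$$

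By symmetry, it remains to consider $x=\lambda+y$ with $y\ge0$. Exactly one Laplace term is present with probability $p(1-p2^{-j})^{2^j-1}\ge p/e$. Therefore
$$f_1(x)\ge\frac pe\int_0^\infty\frac\lambda2e^{-\lambda u}\varphi(x-u)\,du=\frac{p\lambda}{2e}e^{\lambda^2/2-\lambda x}\Phi(y)\ge\frac p{4e}e^{\lambda^2/2-\lambda x}.$$
As $4e/\sqrt{2\pi}<5$, this gives $\varphi(x)/f_1(x)\le(5/p)e^{-y^2/2}$. The function $ye^{-y^2/2}$ decreases for $y\ge1$, so
$$y\min\{1,(5/p)e^{-y^2/2}\}\le\sqrt{2\ln(5/p)}.\qquad∎$$

## B Proof of Lemma 4.2

**Transcripts of a partition.** Let $\Pi$ be a partition of the cells into groups. Add one more part $O$, containing the curator and any users in no cell. For each part $G$, let $\omega_G$ consist of its bits and coins. A message *crosses* $\Pi$ if its sender and recipient lie in different parts. Let $\mathcal F^\Pi_t$ be generated by the crossing messages of the first $t$ steps.

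**Lemma B.1.** Given $\mathcal F_t^\Pi$, the variables $\omega_G$ for $G\in\Pi\cup\{O\}$ are independent. Step $t$ can change the conditional law of $\omega_G$ only if its sender lies in $G$. For $G\in\Pi$, the conditional law of $\omega_G$ given $\mathcal F_T^\Pi$ equals its conditional law given $\mathrm{View}_G$.

*Proof.* The $\omega_G$ are independent at time $0$. Each part can compute its internal messages from $\omega_G$ and the earlier crossing messages. A crossing message sent from $G$ at step $t$ is therefore a function of $\omega_G$ and $\mathcal F^\Pi_{t-1}$. Conditioning on it preserves independence and leaves the laws of the other parts unchanged. The first two claims follow by induction.

For the last claim, $\mathrm{View}_G$ contains every crossing message, and it is determined by these messages and $(\omega_{G'})_{G'\ne G}$. Conditional independence now gives the result. ∎

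Thus the martingales $\mathbb E[\xi_G\mid\mathcal F^\Pi_t]$, for $G\in\Pi$, start at $0$, end at $M_G$, and move at disjoint sets of steps. They are consequently orthogonal, and so are any bounded martingale transforms of them.

**Part (a).** Fix a cell $B\subseteq G$. Let $q_0,q_1$ be the densities of $\mathrm{View}_G$ given $z_B=0$ and $z_B=1$, with respect to a common measure. Let $q=\theta q_1+(1-\theta)q_0$. By Bayes' rule,
$$\mathbb E[\xi_B\mid\mathrm{View}_G]=\frac{q_1-q_0}{q},$$
and this is at most $4$ in absolute value. Put $X_B=\big(|q_1-q_0|/q-(e^{\epsilon'}-1)\big)_+$. Since $q\ge\min\{q_0,q_1\}$,
$$\mathbb EX_B\le\int(q_1-e^{\epsilon'}q_0)_++\int(q_0-e^{\epsilon'}q_1)_+\le2\delta'.$$
Here we used that DP survives averaging over the other bits. Hence $\mathbb EX_B^4\le128\delta'$. Summing over the $a$ cells with the triangle inequality proves (a).

**Part (b).** The output is a function of $\mathcal F_T^\Pi$ and $\omega_O$. By Lemma B.1, $\mathbb E[\xi\mid\mathcal F^\Pi_T,\omega_O]=\sum_{G\in\Pi}M_G$. Jensen's inequality and orthogonality give (b).

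**Part (c).** This is the van Trees argument [15]. Assume $\mathcal E<\infty$, and let $\hat\theta=n\tilde\mu/(kN)$. The average of the bits equals $n\hat\mu/(kN)$ and has standard deviation at most $1/(2\sqrt N)$. So the left side of (c) bounds $\|\hat\theta-\theta\|_2$ for every $\theta$.

Let $S=\mathbb E_\theta[\xi\mid\tilde\mu]$, which has mean $0$. The function $\mathbb E_\theta\hat\theta$ is a polynomial in $\theta$, with derivative $\mathbb E_\theta[(\hat\theta-\theta)S]$. Take the prior density $w(\theta)=4\cos^2(2\pi(\theta-\frac12))$ on $[1/4,3/4]$. It vanishes at both endpoints and satisfies $\int w'^2/w=16\pi^2$. Integration by parts gives
$$\int\mathbb E_\theta\big[(\hat\theta-\theta)(S+w'/w)\big]\,w\,d\theta=1.$$
By Cauchy–Schwarz, $1\le\sup_\theta\|\hat\theta-\theta\|_2^2\,(\bar I+16\pi^2)$. ∎

## C Proof of Theorem 4.3

**Notation.** For a martingale $X$ with $X(0)=0$, write $[X]_t=\sum_{t'\le t}(X(t')-X(t'-1))^2$. When the time is omitted, $X$ and $[X]$ denote the values at time $T$. Burkholder's inequality [8] states that
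$$c\,\mathbb EX^4\le\mathbb E\big([X]^2\big)\le C\,\mathbb EX^4.$$
All the martingales below are bounded, so integrability is automatic. We write $\operatorname{avg}$ for a uniform average, and $\mathcal F^\ell_t$ for $\mathcal F_t^{\Pi_\ell}$.

For $\ell\ge1$, the *children* of $G\in\Pi_\ell$ are the $b_\ell=a_\ell/a_{\ell-1}\ge L^6$ groups of $\Pi_{\ell-1}$ that it contains. We write $D\prec G$ if $D$ is a child of $G$. For $G\in\Pi_\ell$, define
$$s_G(t)=\frac{\mathbb E[\xi_G\mid\mathcal F^\ell_t]}{\kappa\sqrt{a_\ell}},\qquad u_G(t)=\frac{\mathbb E[\xi_G\mid\mathcal F^{\ell-1}_t]}{\kappa\sqrt{a_\ell}}=\frac1{\sqrt{b_\ell}}\sum_{D\prec G}s_D(t),$$
the second for $\ell\ge1$. The children's martingales move at disjoint steps, so
$$q_G:=[u_G]=\operatorname*{avg}_{D\prec G}\,[s_D].$$
By (1), $\|s_G\|_4\le2$. Burkholder's inequality and the triangle inequality then give, in turn,
$$\|[s_G]\|_2\le C,\qquad\|q_G\|_2\le C,\qquad\|u_G\|_4\le C.\tag{2}$$

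For $1\le\ell<L$ and $P\in\Pi_{\ell+1}$, let $\bar q_P=\operatorname{avg}_{G\prec P}q_G$. Define the *loss* and the *unevenness* at level $\ell$ by
$$\Delta_\ell=\operatorname*{avg}_{G\in\Pi_\ell}\mathbb E(u_G-s_G)^2,\qquad\Gamma_\ell=\operatorname*{avg}_{P\in\Pi_{\ell+1}}\ \operatorname*{avg}_{G\prec P}\mathbb E(q_G-\bar q_P)^2.$$

**Step 1: The total loss is bounded.** Let $I_\ell=\operatorname{avg}_{G\in\Pi_\ell}\mathbb Es_G^2$. By orthogonality, $\operatorname{avg}_{G\in\Pi_\ell}\mathbb Eu_G^2=I_{\ell-1}$. Since $\mathcal F^\ell_T\subseteq\mathcal F_T^{\ell-1}$, we have $s_G=\mathbb E[u_G\mid\mathcal F_T^\ell]$. Hence $\Delta_\ell=I_{\ell-1}-I_\ell$, and $\sum_\ell\Delta_\ell\le I_0\le4$.

**Step 2: The total unevenness is bounded.** For $G\in\Pi_\ell$, we have the identity
$$[s_G]-[u_G]=-(u_G-s_G)^2+\underbrace{([s_G]-s_G^2)}_{X_G^1}+\underbrace{(u_G^2-[u_G])}_{X_G^2}+\underbrace{2s_G(s_G-u_G)}_{X_G^3}.\tag{3}$$
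By (2), each $X_G^i$ has $L^2$ norm at most $C$. We claim that, for each $i$, the variables $X_G^i$ are orthogonal as $G$ ranges over $\Pi_\ell$.

For $i=1,2$, use the formula $X^2-[X]=2\sum_tX(t-1)(X(t)-X(t-1))$. It shows that the $X^1_G$ are martingale transforms in the filtration $\mathcal F^\ell$, and that the $X_G^2$ are martingale transforms in $\mathcal F^{\ell-1}$. In each family, different groups move at disjoint steps.

For $i=3$, let $\mathcal K_G$ be the messages exchanged between different children of $G$. It is a function of $\omega_G$ and $\mathcal F^\ell_T$. The $\sigma$-algebra $\mathcal F_T^{\ell-1}$ is generated by $\mathcal F_T^\ell$ and all the $\mathcal K_G$. By Lemma B.1, the pairs $(\omega_G,\mathcal K_G)$ are independent given $\mathcal F^\ell_T$. Therefore
$$\mathbb E[\xi_G\mid\mathcal F_T^{\ell-1}]=\mathbb E[\xi_G\mid\mathcal F_T^\ell,\mathcal K_G].$$
Given $\mathcal F_T^\ell$, the $s_G$ are thus constants, and the $u_G-s_G$ are independent with mean $0$. This proves the claim.

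Now average (3) over the children of $P\in\Pi_{\ell+1}$, and drop the nonpositive term. Since $q_P=\operatorname{avg}_{G\prec P}[s_G]$, we obtain
$$0\le q_P\le\bar q_P+\bar X_P,\qquad\text{where }\|\bar X_P\|_2\le Cb_{\ell+1}^{-1/2}\le CL^{-3}.$$
With (2), this gives $\mathbb Eq_P^2\le\mathbb E\bar q_P^2+CL^{-3}$. Put $Q_\ell=\operatorname{avg}_{G\in\Pi_\ell}\mathbb Eq_G^2\le C$. Then
$$\Gamma_\ell=Q_\ell-\operatorname*{avg}_{P\in\Pi_{\ell+1}}\mathbb E\bar q_P^2\le Q_\ell-Q_{\ell+1}+CL^{-3},$$
so $\sum_\ell\Gamma_\ell\le C$. Together with Step 1, this lets us fix a level $1\le\ell<L$ with
$$\Delta_\ell+\Gamma_\ell\le C/L.\tag{4}$$

**Step 3: Comparison with a Gaussian.** Fix $\eta\in(0,1)$, and let $K$ denote constants depending only on $\eta$. Set
$$v=\frac{(1+3\eta)^2}{2\ln L}.$$
Choose a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1+\eta]$ and $1$ on $[1+2\eta,\infty)$. With $\zeta\sim\mathcal N(0,1)$, define
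$$F(x,y)=\mathbb E\,\psi\big(x+\sqrt{(v-y)_+}\,\zeta\big).$$
On $0\le y\le v$, we have $\partial_yF=-\frac12\partial_x^2F$, and all derivatives of $F$ of order at most three are bounded by $K$.

For $0\le y<v$ and real $d$, consider the remainder
$$F(x+d,y+d^2)-F(x,y)-d\,\partial_xF(x,y).$$
We bound it in two cases.

- If $y+d^2\le v$, it is at most $K|d|^3$ in absolute value. For $|d|\le1$ this is Taylor's theorem, since the terms in $d^2$ cancel. For $|d|>1$ it follows from the bounds on $F$ and $\partial_xF$.
- If $y+d^2>v$, it is at most $K|d|$ in absolute value, because $\psi$ is Lipschitz and $\sqrt{v-y}<|d|$.

For $G\in\Pi_\ell$, let $d_t$ be the increments of $u_G$. Let $\tau$ be the first time at which $[u_G]_t\ge v$, or $T$ if there is none. Define
$$W_G=\sum_{t\le\tau}\partial_xF\big(u_G(t-1),[u_G]_{t-1}\big)\,d_t,\qquad R_G=\sum_{t\le T}|d_t|^3.$$
The second case above occurs at most once up to time $\tau$, and $|d_t|\le R_G^{1/3}$. Summing the remainders gives
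$$F\big(u_G(\tau),[u_G]_\tau\big)\ge F(0,0)+W_G-K\big(R_G+R_G^{1/3}\big).$$
The left side equals $\psi(u_G(\tau))$ if $q_G\ge v$, and it is always at most $1$. Also,
$$F(0,0)\ge p:=\Pr[\sqrt v\,\zeta\ge1+2\eta].$$
Hence, pointwise,
$$p\le\mathbf 1\{q_G<v\}+\psi(u_G(\tau))-W_G+K\big(R_G+R_G^{1/3}\big).\tag{5}$$

We now bound the last three terms of (5).

First, $R_G\le b_\ell^{-1/2}\operatorname{avg}_{D\prec G}[s_D]^{3/2}$. By (2), $\mathbb ER_G\le CL^{-3}$, and so $\mathbb ER_G^{1/3}\le C/L$.

Second, the $W_G$ are orthogonal martingale transforms with $\mathbb EW_G^2\le K$. So for each $P\in\Pi_{\ell+1}$, we have $\mathbb E|\operatorname{avg}_{G\prec P}W_G|\le KL^{-3}$.

Third, $\psi(x)\le\eta^{-2}(x-1)_+^2$, and this upper bound is convex. Optional stopping and (1) give
$$\mathbb E\psi(u_G(\tau))\le\eta^{-2}\,\mathbb E(u_G-1)_+^2\le2\eta^{-2}\big(\mathbb E(u_G-s_G)^2+1/L\big).$$

**Step 4: Conclusion.** For $P\in\Pi_{\ell+1}$, let $E_P$ be the event $\bar q_P\ge(1+\eta)v$. On this event, every $G\prec P$ satisfies
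$$\mathbf 1\{q_G<v\}\le\frac{(q_G-\bar q_P)^2}{(\eta v)^2}.$$
Average (5) over $G\prec P$, multiply by $\mathbf 1_{E_P}$, take expectations, and average over $P$. Step 3 and (4) give
$$p\cdot\operatorname*{avg}_P\Pr[E_P]\le\frac{\Gamma_\ell}{(\eta v)^2}+K\Delta_\ell+\frac KL\le\frac{K\ln^2L}L.$$
The Gaussian tail estimate gives $p=L^{-\alpha-o(1)}$, where $\alpha=(1+2\eta)^2/(1+3\eta)^2<1$. For large $L$, it follows that $\operatorname{avg}_P\Pr[E_P]\le L^{-(1-\alpha)/2}$.

By Cauchy–Schwarz and (2),
$$I_{\ell-1}=\operatorname*{avg}_P\mathbb E\bar q_P\le(1+\eta)v+CL^{-(1-\alpha)/4}.$$
Lemma 4.2(b), applied to $\Pi_{\ell-1}$, gives $I(\theta)\le N\kappa^2I_{\ell-1}$. Therefore
$$I(\theta)\le\big((1+\eta)(1+3\eta)^2+o(1)\big)\frac{N\kappa^2}{2\ln L}.$$
The error terms depend only on $\eta$ and $L$. Since $\eta$ is arbitrary, the theorem follows. ∎

## D Proof of Theorem 5.1

**Upper bound.** Fix $\gamma\in(0,1]$. If $\sigma_j$ has rank $r$ in the decreasing order, set $p_j=\gamma^2r^{-1-\gamma}$. Set $p_j=0$ for $j>\log_2n$. Then $\sum_jp_j\le2\gamma$, and
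$$A(p_j)\le\sqrt{1+\gamma}\sqrt{2\ln r}+C_\gamma$$
for a constant $C_\gamma$. Choose $V$ so that $\sqrt{V/n}=\sqrt{1+\gamma}\,\Lambda+C_\gamma\sigma_{(1)}$.

With this choice, $A(p_j)\sigma_j\le\sqrt{V/n}$. Equivalently, $A(p_j)/\sqrt{hV}\le\epsilon(h)$ for every $h$ at scale $j$. By Lemmas 3.1 and 3.3, the protocol meets the profile, and
$$\mathcal E\le(1+4\gamma)\big(\sqrt{1+\gamma}\,\Lambda+C_\gamma\sigma_{(1)}\big)^2.$$
Taking $\gamma=1$ gives $\mathcal E\le C\Lambda^2$, since $\sigma_{(1)}\le\Lambda$. If $\Lambda/\sigma_{(1)}\to\infty$, letting $\gamma\to0$ slowly gives $(1+o(1))\Lambda^2$. The constant output $1/2$ has MSE at most $1/4$.

**Lower bound from one scale.** This step is essentially known [5, 9], and we include it for completeness. Fix $h$ with $\epsilon=\epsilon(h)\le1$. Use $N=\lfloor n/h\rfloor$ cells of size $h$, with $k=\min\{h,\lfloor1/\epsilon\rfloor\}$. For each cell $B$, $\mathrm{View}_B$ is $k\epsilon$-DP in $z_B$, and $k\epsilon\le1$. Lemma 4.2(a,b) gives $I(\theta)\le4Nk^2\epsilon^2$.

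Take $\theta=1/2$, and let $\Pi$ be the partition into single cells. By Lemma B.1, the bits are independent given $\mathcal F_T^\Pi$ and $\omega_O$. By privacy, each has conditional variance at least $e/(1+e)^2>1/6$. Hence
$$\frac{n\sqrt{\mathcal E}}{kN}\ge\frac1{\sqrt{6N}}.$$
The second term on the left of Lemma 4.2(c) is therefore at most twice the first. Using $n/N\le2h$ and $h^2/k^2\le1+4h^2\epsilon^2$, we obtain
$$\frac1{\mathcal E}\le9\Big(\frac n{kN}\Big)^2(4Nk^2\epsilon^2+16\pi^2)\le C(nh\epsilon^2+1).$$
Choosing the best $h$ gives
$$\mathcal E\ge c\min\{1,\sigma_{(1)}^2\}.\tag{6}$$

**Lower bound from many scales.** We prove that
$$\frac1{\mathcal E}\le\frac{1+o(1)}{\Lambda^2}+C\qquad\text{as }\Lambda/\sigma_{(1)}\to\infty,\tag{7}$$
uniformly over $n$, profiles and protocols. This gives the sharp statement. It also gives the universal bound when $\Lambda/\sigma_{(1)}$ exceeds a large constant, and (6) covers the remaining case.

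Let $r$ attain the maximum in the definition of $\Lambda$, and put $\sigma=\sigma_{(r)}$. Since $\sqrt{1+2\ln r}\ge\Lambda/\sigma_{(1)}$, we have $r\to\infty$. All $o(1)$ terms below are bounded by functions of $r$ that tend to $0$.

*Choice of scales.* There are $h_1<\dots<h_r$, at distinct dyadic scales, with $\sigma(h_i)\ge\sigma$. Set
$$d=\lceil7\log_2r\rceil+1,\qquad L=\lfloor(r-1)/d\rfloor-3,\qquad g_i=h_{1+id}\quad(0\le i\le L+3).$$
Then $g_{i+1}\ge r^7g_i$ and $\ln L=(1+o(1))\ln r$.

*Cells.* Each cell has $g_1$ users. Let $\epsilon_*=1/(\sigma\sqrt{ng_1})$. Since $\epsilon(g_0)\le1$,
$$\sigma\sqrt{1+2\ln r}=\Lambda\ge\sigma(g_0)\ge\frac1{\sqrt{ng_0}}.$$
Thus $\epsilon_*^2\le(1+2\ln r)g_0/g_1\le1$. Set $k=\min\{g_1,\lfloor1/\epsilon_*\rfloor\}$, so that $k\ge1$ and $k\epsilon_*\le1$.

*Partitions.* Let $a_{-1}=1$. For $0\le\ell\le L$, let $a_\ell$ be the least multiple of $a_{\ell-1}$ with $a_\ell g_1\ge g_{\ell+2}$. By induction,
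$$g_{\ell+2}\le a_\ell g_1\le(1+2r^{-7})g_{\ell+2},\qquad\frac{a_\ell}{a_{\ell-1}}\ge\frac{r^7}2\ge L^6.$$
Let $N$ be the largest multiple of $a_L$ with $Ng_1\le n$. Since $n\ge g_{L+3}$, we have $Ng_1=(1-o(1))n$ and $N\ge a_0\ge r^7$. Let $\Pi_\ell$ divide the $N$ cells into consecutive groups of $a_\ell$ cells.

*Information.* A group $G\in\Pi_\ell$ has at least $g_{\ell+2}$ users. So $\mathrm{View}_G$ is pure DP in each of its bits, with parameter at most
$$k\,\epsilon(g_{\ell+2})\le k\epsilon_*\sqrt{g_1/g_{\ell+2}}\le(1+o(1))\frac{k\epsilon_*}{\sqrt{a_\ell}}=o(1).$$
By Lemma 4.2(a), $|M_G|\le\kappa\sqrt{a_\ell}$ almost surely, with $\kappa=(1+o(1))k\epsilon_*$. Theorem 4.3 gives, for every $\theta$,
$$I(\theta)\le\bar I=(1+o(1))\frac{Nk^2\epsilon_*^2}{2\ln r}.$$

*Error.* We have $\bar I+16\pi^2=o(N)$, so the term $1/(2\sqrt N)$ in Lemma 4.2(c) is negligible. Hence
$$\frac1{\mathcal E}\le(1+o(1))\Big(\frac n{kN}\Big)^2(\bar I+16\pi^2)=(1+o(1))\Big(\frac1{2\sigma^2\ln r}+\frac{16\pi^2g_1^2}{k^2}\Big).$$
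Finally,
$$\frac{g_1^2}{k^2}\le1+4g_1^2\epsilon_*^2\le1+\frac4{\sigma^2N}.$$
Since $N\ge r^7$ and $\Lambda^2=\sigma^2(1+2\ln r)$, this proves (7). ∎

## E Square-Root Setting Proofs

**Proof of Theorem 6.1.**

*Upper bound.* Let $J=\lfloor2\log_2\nu\rfloor+1$ and $p=1/(J\ln J)$. Use the multiscale noise with $p_j=p$ for $j<J$, $p_j=0$ otherwise, and $V=A(p)^2/\epsilon^2$.

For $h\le\nu^2$, Lemma 3.3 gives pure $\epsilon/\sqrt h$-DP. If $\nu^2<h\le n$, then $\nu=1/\delta$. In that case, a shift by at most $1$ changes $\mathcal N(0,hV)$ by at most $1/\sqrt{2\pi hV}\le\delta$ in total variation, which gives $(0,\delta)$-DP. By Lemma 3.1,
$$\mathcal E\le\Big(1+\frac2{\ln J}\Big)\frac{A(p)^2}{n\epsilon^2}=(2+o(1))\frac{\ln\ln\nu}{n\epsilon^2}.$$

*Lower bound.* Let each cell be a single user, with $k=1$. Put $b=\lceil\ln\nu\rceil^6$ and $a_\ell=b^{\ell+1}$. Let $L$ be the largest integer with $a_L\le\nu^{1/4}$. Then $L^6\le b$ and $\ln L=(1+o(1))\ln\ln\nu$. Let $N$ be the largest multiple of $a_L$ not exceeding $n$, so that $N=(1-o(1))n$. Let $\Pi_\ell$ consist of consecutive groups of $a_\ell$ cells.

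Set $\kappa=\sqrt b\,(e^{\epsilon/\sqrt b}-1)$. Then $\epsilon\le\kappa\le(1+o(1))\epsilon$, and $a(e^{\epsilon/\sqrt a}-1)\le\kappa\sqrt a$ for all $a\ge b$. By Lemma 4.2(a) and $\delta\le1/\nu$, the left side of (1) is at most
$$\frac{4\sqrt{a_\ell}\,\delta^{1/4}}{\epsilon}\le\frac{4\nu^{-1/8}}{\epsilon}\le L^{-1/2}$$
for large $\nu$. Theorem 4.3 gives
$$I(\theta)\le\bar I=(1+o(1))\frac{n\epsilon^2}{2\ln\ln\nu}.$$
Here $\bar I\to\infty$ and $\bar I=o(N)$. Lemma 4.2(c) therefore yields $\mathcal E\ge(1-o(1))/\bar I$. ∎

**Proof of Corollary 6.2.** For the upper bound, take the multiscale noise with $p_j=\gamma^2(j+1)^{-1-\gamma}$ for all $j\ge0$, where $\gamma\in(0,1]$. Choose $V$ so that the variance is $s^2$. Then $V\ge s^2/(1+4\gamma)$. For $j=\lfloor\log_2h\rfloor$,
$$A(p_j)=(1+o(1))\sqrt{2(1+\gamma)\ln\ln h}.$$
By Lemma 3.3, the limit superior is at most $\sqrt{(1+\gamma)(1+4\gamma)}$. This tends to $1$ as $\gamma\to0$.

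For the lower bound, suppose that some $Y$ has limit superior less than $\rho$, where $\rho<1$. For large $n$, define a profile by
$$\epsilon(h)=\frac{\rho\sqrt{2\ln\ln n}}{s\sqrt h}\quad\text{for }\sqrt n\le h\le n,$$
and $\epsilon(h)=\infty$ otherwise. The protocol of Lemma 3.1 with noise $Y$ meets this profile and has MSE at most $s^2/n$.

On the other hand, $\Theta(\ln n)$ of the $\sigma_j$ equal $s/(\rho\sqrt{2n\ln\ln n})$, and the rest are $0$. So $\Lambda^2=(1+o(1))s^2/(\rho^2n)$, with $\Lambda\to0$ and $\Lambda/\sigma_{(1)}\to\infty$. Theorem 5.1 gives $\mathcal E^*>s^2/n$ for large $n$, a contradiction. ∎
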